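# Demand Thresholds for Increasing Opportunity Costs in Logit Delivery Time Slot Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic program that prices a fixed number of delivery time slots under stationary multinomial logit demand. Of the delivery cost we assume only that its marginal values lie in a given interval. We ask how much demand guarantees, for every such cost, that opportunity costs increase with the number of orders in each slot. We answer in closed form, asymptotically as the horizon grows and uniformly over states. For unconstrained prices, we show that above an explicit threshold both opportunity costs and optimal prices increase strictly in every order count and in the remaining time, and that the value function is concave-extensible. Below it, some admissible cost violates the monotonicity of opportunity costs, provided the interval has positive length. For prices confined to a range whose cap makes every order profitable, opportunity costs are increasing once demand at the cap suffices to fill all slots. This second threshold is sharp if, in addition, marginal costs may come close to the maximum revenue of an order.

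*Keywords:* Dynamic programming, Revenue management, Submodularity

## 1. Introduction

An online grocer can steer customers between delivery time slots by varying the delivery charge. The standard model of this decision is a dynamic program (DP) whose state counts the orders in each slot and whose terminal condition is the cost of delivering them (Yang et al., 2016; Yang & Strauss, 2017). The state space is too large to enumerate, so algorithms rely on the shape of the value function. The method of Lebedev et al. (2020), for example, assumes that it is submodular and concave-extensible.

Such properties are usually inherited from the terminal condition. Lebedev et al. (2019, Proposition 4) state that opportunity costs are increasing if the delivery cost is strictly supermodular and the expected number of customers is below a constant set by the cost. Routing costs need not be supermodular, since orders in neighbouring slots can share a journey. However, the same authors observe in an example that a few Bellman iterations produce strictly increasing opportunity costs from a cost that violates their assumption.

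In this paper, we ask whether the Bellman operator always creates this structure, and how much demand it needs to do so.

The closest earlier results concern trivial terminal costs. For two logit products, Suh & Aydin (2011) prove that opportunity costs are monotone, and find that optimal prices need not be monotone in time or in the other product's stock. Dong et al. (2009) and Akçay et al. (2010) report similarly irregular prices for several products. At a fixed uniform price, expected sales are submodular in the stock (Aouad et al., 2018), a result that Sun & Udwani (2026) extend to Markov chain choice. Deterministic approximations locate the value of an $n$-step pricing problem to within $O(\sqrt n)$ (Gallego & van Ryzin, 1997), or $O(\ln n)$ under non-degeneracy (Jasin, 2014; Wang & Wang, 2022). This is too coarse for our question, because the differences whose sign we need are of order $1/n$ or smaller.

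We find one threshold for unconstrained prices and one for capped prices. Both apply to any fixed number of slots, long horizons and all costs with marginal values in a given interval. In the unconstrained case, we determine the increments of opportunity costs and optimal prices to within $O(n^{-5/4})$. To that accuracy they do not depend on the delivery cost.

The proofs borrow three ideas: the deterministic bound of Gallego & van Ryzin (1997), the martingale behaviour of stock per remaining step from the re-solving literature just cited, and the representation of logit substitution by Poisson clocks. Wang, Jiang & Chen (2026, Lemma 1) state the last of these and attribute it to Zhou et al. (2026). We do not use the structural results of Lebedev et al. (2019).

Section 2 formulates the DP. Section 3 states Theorems 1 and 2, and Section 4 proves them from lemmas established in the Appendix. Section 5 gives an example and Section 6 concludes.

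*Notation:* We write $1_s$ for the $s$-th unit vector, $|y|:=\sum_s y_s$, $\|y\|$ for the Euclidean norm and $t_+:=\max\{t,0\}$. Vector inequalities are componentwise. The Lambert function $W$ is the inverse of $t\mapsto te^t$ on $[0,\infty)$.

## 2. Revenue Management Problem Formulation

### 2.1. Problem Statement

There are slots $s\in S:=\{1,\dots,\bar s\}$, where $\bar s\ge2$, with integer capacities $\bar x_s\ge 1$. The order vector $x$ lies in $X:=\{x\in\mathbb Z^{\bar s}\mid 0\le x\le\bar x\}$, and $y:=\bar x-x$ is the free capacity. In each step a customer arrives with probability $\lambda\in(0,1)$ and is offered every slot with $y_s\ge1$. We choose the unit of money so that the common price sensitivity is one. At charges $d$, an offered slot $s$ is booked with probability

$$p_s(d):=\frac{\lambda e^{\beta_c+\beta_s-d_s}}{1+\sum_{k:\,y_k\ge1}e^{\beta_c+\beta_k-d_k}},$$

and the booking earns $r+d_s$. The final orders cost $C(x)$ to deliver.

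### 2.2. Dynamic Programming Formulation

We index time by the number $n$ of remaining steps. Then $V_0:=-C$ and

$$V_{n+1}(x):=V_n(x)+\max_{d\in D}\sum_{s:\,y_s\ge1}p_s(d)\,[r+d_s-\gamma_{s,n}(x)], \tag{1}$$

where $\gamma_{s,n}(x):=V_n(x)-V_n(x+1_s)$ is the opportunity cost. In the *unconstrained* DP, $D=\mathbb R^{\bar s}$, and $d_{s,n}(x)$ denotes the maximiser in (1). In the *constrained* DP, $D=[\underline d,\bar d\,]^{\bar s}$.

We say that $V_n$ has *increasing opportunity costs* if $\gamma_{s,n}(x+1_j)>\gamma_{s,n}(x)$ whenever $x$ and $x+1_s+1_j$ lie in $X$, including for $j=s$. This implies strict submodularity. We call $V_n$ *concave-extensible* if it is the restriction of a concave function.

**Assumption 1.** Every marginal cost $C(x+1_s)-C(x)$ lies in a fixed interval $[\underline c,\bar c\,]$.

Assumption 1 imposes neither convexity nor supermodularity. Below, $\zeta$ is a fixed positive vector that measures capacity per remaining step. The positive constants $\alpha$ and $K$, the notation $O(\cdot)$ and the phrase "large $n$" may depend on $\zeta$, $\underline c$, $\bar c$ and the demand and price parameters. They never depend on the capacities, the state or the function $C$.

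## 3. Unconstrained and Constrained Pricing Results

### 3.1. Unconstrained Pricing Result

Let $a_s:=e^{\beta_c+\beta_s+r-1}$ and define

$$\Lambda_\infty(\zeta):=|\zeta|\left(1+\frac1{W\big(e^{-\bar c}\,|\zeta|\min_s a_s/\zeta_s\big)}\right).$$

**Theorem 1.** *Consider the unconstrained DP.*

*(i) Let $\Lambda_\infty(\zeta)<\lambda$. For large $n$, all $\bar x\le n\zeta$ and all costs satisfying Assumption 1, every state with $y_s\ge1$ satisfies*

$$\gamma_{s,n}(x)=\ln\frac{a_su}{y_s}-\frac{|y|}{u}+O\Big(\frac{\ln^2n}{n}\Big),\qquad d_{s,n}(x)=\beta_c+\beta_s+\ln\frac{u}{y_s}+O\Big(\frac{\ln^2n}{n}\Big), \tag{2}$$

*where $u:=\lambda n-|y|$. Both remainders change by $O(n^{-5/4})$ when $n$ or any $x_j$ increases by one. Consequently, $\gamma_{s,n}$ and $d_{s,n}$ are strictly increasing in every $x_j$ and in $n$, and $V_n$ is concave-extensible.*

*(ii) Let $\Lambda_\infty(\zeta)>\lambda$ and $\underline c<\bar c$. For large $n$ and all $\bar x\ge n\zeta$, some cost satisfying Assumption 1 has $\gamma_{s,n}(x+1_j)<\gamma_{s,n}(x)$ for some $x$ and some $j\ne s$.*

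Since $\Lambda_\infty$ is homogeneous, the threshold compares the expected number of customers $\lambda n$ with $\Lambda_\infty(\bar x)$. It has an economic reading: a seller who fills every slot at constant prices must earn a marginal revenue above $\bar c$ in each. The charges in (2) are those market-clearing prices. To leading order, one more order raises the charge of every other slot by $1/u$ and its opportunity cost by $(2u+|y|)/u^2$.

### 3.2. Constrained Pricing Result

Let $w_s:=e^{\beta_c+\beta_s-\bar d}$ and define

$$\Lambda_{\bar d}(\zeta):=|\zeta|+\max_s\zeta_s/w_s .$$

**Assumption 2.** Every order is strictly profitable at the cap, i.e. $\bar c<\bar d+r$.

This is a uniform, strict form of the assumption under which Lebedev et al. (2019) obtain their affine fixed point.

**Theorem 2.** *Consider the constrained DP under Assumption 2.*

*(i) Let $\Lambda_{\bar d}(\zeta)<\lambda$. For large $n$, all $\bar x\le n\zeta$ and all costs satisfying Assumption 1, $V_n$ has increasing opportunity costs.*

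*(ii) Let $\Lambda_{\bar d}(\zeta)>\lambda$, $\underline c<\bar c$ and $\bar c>\bar d+r-1$. Then the conclusion of Theorem 1(ii) holds.*

Here $\Lambda_{\bar d}(\bar x)$ is the number of customers who fill all slots, in the deterministic model, when every charge equals $\bar d$. In case (i), $V_n$ is exponentially close to the affine fixed point. The sign of the increments is therefore decided by the rare event that capacity is left over.

## 4. Proofs of Main Results

We index states by $y$ and put $v_n(y):=V_n(x)+C(\bar x)$. Thus $v_0(0)=0$, the increments of $v_0$ lie in $[\underline c,\bar c\,]$, and $\gamma_{s,n}=v_n(y)-v_n(y-1_s)$. All states are understood to satisfy $0\le y\le\bar x$.

### 4.1. Proof of Unconstrained Pricing Theorem

In terms of the booking probabilities $p$ and $p_0:=\lambda-|p|$, the expected revenue of one step is

$$f(p):=\sum_sp_s\Big(1+\ln\frac{a_sp_0}{p_s}\Big),\qquad \partial_sf(p)=\ln\frac{a_s\Theta(|p|)}{p_s},\qquad \Theta(t):=(\lambda-t)e^{-t/(\lambda-t)} .$$

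The Hessian of $f$ is at most $-I$, and each $\partial_sf$ is strictly decreasing in every coordinate. The condition $\Lambda_\infty(\zeta)<\lambda$ says that $|\zeta|<\lambda$ and $\partial_sf(\zeta)>\bar c$ for all $s$. We call such a $\zeta$ *admissible*. Every admissible $\zeta$ lies strictly below another one.

We recall the solution of the stage problem (Dong et al., 2009; Lebedev et al., 2019), which follows from the first-order conditions. For any finite family of reals $\chi_j$, with $\Sigma:=\sum_je^{-\chi_j}$,

$$\max_p\sum_jp_j\Big(1+\ln\frac{p_0}{p_j}-\chi_j\Big)=\lambda W(\Sigma). \tag{3}$$

The maximiser is $p_j=\theta e^{-\chi_j}$, where $\theta=\lambda W'(\Sigma)=\Theta(|p|)=p_0e^{-W(\Sigma)}$.

It is convenient to treat each free unit as a separate product. Define

$$\hat v_n(y):=v_n(y)+\sum_s(\ln y_s!-y_s\ln a_s),\qquad \chi_{s,n}(y):=\hat v_n(y)-\hat v_n(y-1_s)=\gamma_{s,n}+\ln\frac{y_s}{a_s}.$$

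With $\Sigma_n(y):=\sum_sy_se^{-\chi_{s,n}(y)}$, equations (1) and (3) give

$$\hat v_{n+1}=\hat v_n+\lambda W(\Sigma_n),\qquad d_{s,n}=\beta_c+\beta_s-\ln y_s+\chi_{s,n}+W(\Sigma_n). \tag{4}$$

We subtract the deterministic solution by setting

$$G_n(y):=\hat v_n(y)-|y|\ln(\lambda n-|y|),\qquad \delta_{s,n}(y):=G_n(y)-G_n(y-1_s),$$

with $\delta_{s,n}(y):=0$ if $y_s=0$. Let $\varphi(t):=t\ln(\lambda-t)$ and $\Omega(t,h):=\exp\{(\varphi(t-h)-\varphi(t))/h\}$. The function $\Omega$ is smooth up to $h=0$, where it equals $1/\Theta(t)$. Evaluating it at $(|y|/n,1/n)$, we have

$$\chi_{s,n}=\ln n-\ln\Omega+\delta_{s,n},\qquad \Sigma_n=\Omega\sum_i\frac{y_i}{n}e^{-\delta_{i,n}}. \tag{5}$$

Let $\epsilon_n(\zeta)$ be the maximum of $|\delta_{s,n}(y)|$ over all $s$ and $y\le n\zeta$. The next three lemmas hold for arbitrary capacities and are proved in Appendices A and B.

**Lemma 3.** *If $0\le np\le y$ and $|p|\le\lambda-\alpha$, then $v_n(y)\ge nf(p)+v_0(\lfloor y-np\rfloor)-K\sqrt n$.*

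**Lemma 4.** *For admissible $\zeta$, $\epsilon_n(\zeta)=O(n^{-1/8})$.*

**Lemma 5.** *Fix $s$ and an admissible $\zeta$, and let $F_n(z):=(n-1)\delta_{s,n}(z+1_s)$. There is a smooth function $\varrho$ on $[0,\lambda)$ such that, for large $n$ and $z+1_s\le n\zeta$,*

$$F_{n+1}(z)=F_n(z)+\sum_i\tilde p_i\,[F_n(z-1_i)-F_n(z)]+\frac1n\varrho\Big(\frac{|z|}n\Big)+O(\epsilon_n^2+n^{-2}),$$

*where $\tilde p_i=\frac{z_i}{n+1}\big(1+O(\epsilon_n+1/n)\big)$.*

We now prove part (i) in four steps.

*Step 1: A probabilistic representation.* Choose an admissible $\zeta'>\zeta$ and an integer $k_0$ with $\ln^2n\le k_0<n$. Let $z+1_s\le n\zeta$. Starting from $Z_n=z$, obtain $Z_k$ from $Z_{k+1}$ by removing a unit of slot $i$ with the probability $\tilde p_i$ that Lemma 5 gives at time $k$. Stop at time $k_0$, or earlier if the condition $Z_{k+1}+1_s\le k\zeta'$ fails. We call the latter an exit.

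The increments of $Z_k/k$ are $O(1/k)$, and by Lemma 4 their conditional means are $O(k^{-9/8})$. Azuma's inequality bounds the exit probability by $Ke^{-\alpha k_0}$. At an exit, $|F|\le Kn$. Iterating Lemma 5 therefore gives

$$F_n(z)=\mathbb E\,\Gamma+O\Big(\frac1n+\sum_{k=k_0}^{n-1}\big(\epsilon_k(\zeta')^2+k^{-2}\big)\Big), \tag{6}$$

where $\Gamma:=0$ if there is an exit, and otherwise

$$\Gamma:=F_{k_0}(Z_{k_0})+\sum_{k=k_0}^{n-1}\frac1k\,\varrho\Big(\frac{|Z_{k+1}|}k\Big).$$

*Step 2: First differences.* Take $k_0=\lceil\ln^2n\rceil$. Then $|\Gamma|\le K\ln^2n$, so

$$n\,\epsilon_n(\zeta)\le K\Big(\ln^2n+\sum_{k=k_0}^{n-1}\epsilon_k(\zeta')^2\Big).$$

This holds for every admissible pair $\zeta<\zeta'$. Three applications improve Lemma 4 to $O(n^{-1/4})$, then to $O(n^{-1/2})$, and finally to

$$\epsilon_n(\zeta)=O(n^{-1}\ln^2n). \tag{7}$$

*Step 3: Second differences.* Now take $k_0=\lceil n^{2/3}\rceil$. By (7), we still have $|\Gamma|\le K\ln^2n$, and the error in (6) is $O(n^{-2/3}\ln^4n)$.

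Compare $Z$ with the reference chain whose removal probabilities are exactly $z_i/(k+1)$. Its exit probability obeys the same bound. The relative entropy between the two transitions at time $k$ is $O(k^{-2}\ln^4k)$. By Pinsker's inequality, the path laws differ by $O(n^{-1/3}\ln^2n)$ in total variation. Passing to the reference chain thus changes $\mathbb E\,\Gamma$ by $O(n^{-1/3}\ln^4n)$.

The reference chain removes its units at distinct, uniformly random steps among the $n$ available. We couple the chains started at $z$ and $z-1_j$ by ignoring one unit of the first. They always differ by at most one unit, and they agree at time $k_0$ with probability $1-k_0/n$. If they agree then and neither exits, their values of $\Gamma$ differ by $O(1/k_0)$, because $\varrho$ is smooth. Hence

$$F_n(z)-F_n(z-1_j)=O(n^{-1/3}\ln^4n)=O(n^{-1/4}).$$

Lemma 5 then also gives $F_{n+1}(z)-F_n(z)=O(n^{-1/4})$. Dividing by $n$, we obtain

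$$\delta_{s,n}(y)-\delta_{s,n}(y-1_j)=O(n^{-5/4}),\qquad \delta_{s,n+1}(y)-\delta_{s,n}(y)=O(n^{-5/4}), \tag{8}$$

where the first bound applies when $y\ge1_s+1_j$.

*Step 4: Conclusion.* By (4) and (5), each remainder in (2) is a smooth function of $(y/n,\delta_n(y),1/n)$ that vanishes when its last two arguments do. It does not depend on $\delta_{i,n}$ if $y_i=0$. So (7) and (8) give the stated bounds on the remainders and their changes.

Increasing $n$ or $x_j$ by one raises $\ln u$ by at least $1/(n+1)$. It does not lower $-\ln y_s$ or $-|y|/u$. This proves the monotonicity statements.

For concave extensibility, write

$$v_n(y)=|y|\ln(\lambda n-|y|)+\sum_s\Big(y_s\ln a_s-\ln y_s!+\frac{y_s^2}{2n}\Big)+\Big(G_n(y)-\frac{\|y\|^2}{2n}\Big).$$

The first term is concave. Each summand of the second is a concave sequence, as $y_s\le n$. For the third, fix $y$ and let $g$ collect one-sided differences of $G_n$ at $y$. Summing (8) along a shortest lattice path gives

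$$|G_n(z)-G_n(y)-g^\intercal(z-y)|\le Kn^{-5/4}\|z-y\|^2 .$$

For large $n$ this is at most $\|z-y\|^2/(2n)$, so the third term has a supporting hyperplane at every $y$. This proves (i).

For part (ii), choose $\pi$ on the segment from $0$ to $\zeta$, with $\pi<\zeta$, such that $\min_i\partial_if(\pi)\in(\underline c,\bar c)$. Let $s$ attain this minimum. Put $\pi':=\pi-\eta1_s$, with $\eta>0$ so small that $\partial_sf(\pi')<\bar c$. Then $g:=\nabla f(\pi')-\nabla f(\pi)$ is strictly positive.

Let $\Phi$ and $\Phi'$ be the tangent planes of $f$ at $\pi$ and $\pi'$, and let $b:=\Phi'(\pi)-\Phi(\pi)\ge0$. The terminal condition

$$v_0(y):=\underline c\,|y|+\big((\partial_sf(\pi')-\underline c)\,y_s-nb\big)_+$$

satisfies Assumption 1 and is at most $\max\{\nabla f(\pi)^\intercal y,\ \nabla f(\pi')^\intercal y-nb\}$.

Under any policy, the sum of the vectors of booking probabilities differs from the sales vector by $O(\sqrt n)$ in mean. On every path, the sum of the stage revenues $f$ is bounded through either tangent plane. Hence, with $z:=y/n$,

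$$v_n(y)\le n\max\{\Phi(z),\ \Phi'(z)-b\}+K\sqrt n.$$

For $z$ near $\pi$, Lemma 3 with $p=z$ and with $p=z-\eta1_s$ gives matching lower bounds. Therefore

$$v_n(y)/n=\Phi(z)+\big(g^\intercal(z-\pi)\big)_++O(\|z-\pi\|^2+n^{-1/2}). \tag{9}$$

Take $j\ne s$ and the rectangle with corners $\pi\pm t1_s/g_s\pm t1_j/g_j$, scaled by $n$ and rounded. The mixed difference of $v_n$ over it is $2tn+O(t^2n+\sqrt n)$, which is positive for small fixed $t$ and large $n$. Some unit square in the rectangle then has a positive mixed difference, which means $\gamma_{s,n}(x+1_j)<\gamma_{s,n}(x)$. ∎

### 4.2. Proof of Constrained Pricing Theorem

Let $E_n(y):=(\bar d+r)|y|-v_n(y)$ be the distance to the affine fixed point. The increments of $E_0$ lie in $[\underline\kappa,\bar\kappa]$, where $\underline\kappa:=\bar d+r-\bar c>0$ and $\bar\kappa:=\bar d+r-\underline c$. For part (i), we must show that

$$\Delta E_n(y):=E_n(y)-E_n(y-1_i)-E_n(y-1_j)+E_n(y-1_i-1_j)>0$$

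whenever $y\ge1_i+1_j$. We abbreviate $\Lambda:=\Lambda_{\bar d}$ and $q_s:=w_s/(1+w_s)$.

Consider the policy that always charges $\bar d$. Let $\mathcal P$ be its transition operator, $N\sim\mathrm{Bin}(n,\lambda)$ the number of customers and $Y$ the final free capacity. Put $Q_n(y):=\Pr(Y\ne0)$.

We generate choices from independent Poisson clocks with rates $1,w_1,\dots,w_{\bar s}$, which emit marks $0,1,\dots,\bar s$. For each slot $s$, we discard all marks $s$ after the $y_s$-th. The first $N$ retained marks are the customers' choices, with $0$ meaning no booking.

Let $B_s(m)\sim\mathrm{Bin}(m,q_s)$ count the marks $s$ among the first $m$ emitted marks in $\{0,s\}$, with $B_s(m):=0$ for $m\le0$. Define

$$L_s:=y_s-B_s(N-|y|+y_s).$$

At least $N-|y|+y_s$ customers choose from $\{0,s\}$, with equality if all other slots fill. So $Y_s\le(L_s)_+$, with equality in that case. It follows that

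$$Y\ne0\iff\text{some }L_s\ge1,\qquad\text{and}\qquad Y=L_s1_s\ \text{ if }s\text{ is the only slot with }L_s\ge1. \tag{10}$$

Let $\tau_s$ be the time of the $y_s$-th mark $s$, and $\tau_0$ that of the $(N-|y|+1)$-th mark $0$. A non-positive index gives time zero. Then $L_s\ge1$ if and only if $\tau_s>\tau_0$. In particular, $Q_n$ is non-decreasing in $y$.

The following lemmas are proved in Appendix C.

**Lemma 6.** *We have $E_{n+1}\le\mathcal PE_n$, with equality at $y$ if $E_n$ varies by at most $1$ over $y$ and its neighbours $y-1_s$. Moreover, $\min\{1,\underline\kappa\}Q_n(y)\le E_n(y)\le\bar\kappa|y|Q_n(y)$.*

**Lemma 7.** *Fix $\eta\in(0,1)$. Let $y_s/q_s+\eta n\le m\le n$, and let $b$ be the mass function of $\mathrm{Bin}(m,q_s)$. For large $n$ and $0\le k\le y_s$,*

$$b(k-1)\le(1-\eta)b(k),\qquad b(k)-2b(k-1)+b(k-2)\ge\tfrac12\eta^2b(k).$$

The hypothesis holds for $m=N-|y|+y_s$ whenever $N\ge\Lambda(y)+\eta n$.

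**Lemma 8.** *Let $\Lambda(\zeta)<\lambda$. There are $\eta,\alpha>0$ such that, for large $n$ and $0\ne y\le n\zeta$:*

1. $\Pr(N<\Lambda(y)+\eta n)\le e^{-\alpha n}Q_n(y)$;
2. $\Pr(Y\ne0,\ N>(\lambda-\eta)n)\le e^{-\alpha n}Q_n(y)$;
3. *on the event $N\ge\Lambda(y)+\eta n$, we have* $\Pr(L_s\ge1\text{ for at least two slots}\mid N)\le e^{-\alpha n}\Pr(Y\ne0\mid N)$.

Fix $\zeta'>\zeta$ with $\Lambda(\zeta')<\lambda$, and take $\eta$ from Lemma 8 for $\zeta'$. Put $k_0:=\lceil\sigma n\rceil$ and $n':=n-k_0$, where $\sigma>0$ is small enough that $n\zeta\le n'\zeta'$. Let $z$ be any of the four states in $\Delta E_n(y)$.

*Step 1: Discounts before the last $k_0$ steps are negligible.* With $g_k:=\mathcal PE_k-E_{k+1}$,

$$\mathcal P^{n'}E_{k_0}(z)-E_n(z)=\sum_{k=k_0}^{n-1}\mathcal P^{n-k-1}g_k(z).$$

Let $Z$ be the state, under the cap policy, with $k+1$ steps remaining. By Lemma 6, $0\le g_k(Z)\le\bar\kappa n$, and $g_k(Z)=0$ unless $\bar\kappa nQ_k(Z)>1$. In that case $Q_{k+1}(Z)\ge(1-\lambda)/(\bar\kappa n)$.

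Let $A$ be the event that $Y\ne0$ and that at least $(\lambda-\eta/2)(k+1)$ customers arrive in the last $k+1$ steps. Hoeffding's inequality gives $\Pr(A\mid Z)\ge1/(Kn)$ whenever $g_k(Z)>0$.

Given $N$, the arrival steps are uniformly placed and independent of $Y$. Hoeffding's inequality for sampling without replacement and Lemma 8(2) give

$$\Pr(A)\le\big(e^{-\eta^2k_0/2}+e^{-\alpha n}\big)Q_n(z).$$

Thus $\Pr(g_k(Z)>0)\le Kn\Pr(A)$ is exponentially small relative to $Q_n(z)\le Q_n(y)$. We conclude that

$$E_n(z)=\mathcal P^{n'}E_{k_0}(z)+O(e^{-\alpha n}Q_n(y)).$$

*Step 2: Only one slot is left over.* We now use the clocks with horizon $n'$. Let $\mathcal G:=\{N\ge\Lambda(y)+\eta n'\}$, and for the initial state $z$ define

$$\Psi(z):=\sum_s\sum_{k\ge1}E_{k_0}(k1_s)\Pr(L_s=k,\ \mathcal G).$$

By (10) and Lemma 8(1) and (3), $\mathcal P^{n'}E_{k_0}(z)$ differs from $\Psi(z)$ by at most $Kne^{-\alpha_1n'}Q_{n'}(y)$, where $\alpha_1>0$ does not depend on $\sigma$. Also $Q_n(y)\ge(1-\lambda)^{k_0}Q_{n'}(y)$. For small enough $\sigma$, therefore,

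$$E_n(z)=\Psi(z)+O(e^{-\alpha n}Q_n(y)). \tag{11}$$

*Step 3: Each term has the right sign.* Condition on a value of $N$ in $\mathcal G$. At the state $y$, we have $\Pr(L_s=k\mid N)=b(y_s-k)$, with $b$ as in Lemma 7.

Lowering $y_s$ by one replaces $b(\cdot)$ by $b(\cdot-1)$. Lowering any other coordinate adds one trial, and so replaces $b(\cdot)$ by $(1-q_s)b(\cdot)+q_sb(\cdot-1)$. Hence $\Delta$ acts as the second backward difference of $b$, multiplied by $1$, $q_s$ or $q_s^2$.

Since $E_{k_0}\ge0$, Lemma 7 gives $\Delta\Psi(y)\ge\alpha\Psi(y)$. With (11) and Lemma 6,

$$\Delta E_n(y)\ge\alpha E_n(y)-Ke^{-\alpha n}Q_n(y)>0$$

for large $n$. This proves (i).

For part (ii), let $t:=\lambda/\Lambda(\zeta)<1$, and let $s$ maximise $\zeta_s/w_s$. Put $\pi_s:=(1+t)\zeta_s/2$ and $\pi_i:=(t-\eta)\zeta_i$ for $i\ne s$. Define

$$\omega(z):=\frac{\lambda-|z|+z_s}{1+w_s},\qquad \ell(z):=z_s-w_s\,\omega(z).$$

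For $\eta=0$ we have $\omega(\pi)=t\zeta_s/w_s$. So for small $\eta>0$ and all $z$ near $\pi$, we have $\ell(z)>0$ and $z_i<w_i\omega(z)$ for $i\ne s$. By the law of large numbers for the clocks, the cap policy started at $y=nz+O(1)$ gives $Y/n\to\ell(z)1_s$ in probability.

The hypotheses give $\underline\kappa<\kappa':=\min\{1,\bar\kappa\}$. Choose the cost for which

$$E_0(y):=\kappa'|y|-(\kappa'-\underline\kappa)\big(y_s-n\ell(\pi)\big)_+ .$$

Lowering $y_i$ by one deletes one retained mark, which lowers $Y$ by at most one unit vector. The increments of $\mathcal P^kE_0$ therefore lie in $[0,1]$ for all $k$, and Lemma 6 gives $E_n=\mathcal P^nE_0$.

Near $\pi$, then, $v_n(y)/n$ converges to an affine function plus $(\kappa'-\underline\kappa)(\ell(z)-\ell(\pi))_+$. All coefficients of $\ell$ are positive, so the rectangle argument following (9) applies. ∎

## 5. Illustrative Example

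We use the demand parameters of the two-slot example in Lebedev et al. (2019), namely $\lambda=0.5$, $r=1$ and $(\beta_c,\beta_1,\beta_2)=(1,1,-1)$, with charges in $[0,2]$ in the constrained case. Both slots have capacity $m$, and the cost is

$$C(x)=x_1+x_2+\tfrac32\max\{x_1,x_2\}.$$

Its marginal values lie in $[1,5/2]$. The terminal opportunity costs are far from increasing: at $x=0$, an order in slot 2 lowers that of slot 1 from $5/2$ to $1$.

The thresholds are

$$\Lambda_\infty(\bar x)=2m\Big(1+\frac1{W(2e^{-5/2})}\Big)\approx16.05\,m,\qquad \Lambda_{\bar d}(\bar x)=(2+e^2)m\approx9.39\,m.$$

For large $m$, opportunity costs are therefore increasing at every state once $n\ge33m$ in the unconstrained DP, and once $n\ge19m$ in the constrained DP.

At $n=40m$ and $x=0$, the unconstrained charges tend to $2+\ln18$ and $\ln18$. To leading order, one order in slot 1 raises the charge of slot 2 by $1/(18m)$ and its opportunity cost by $19/(162m)$. The same values hold for every other cost with marginal values in $[1,5/2]$.

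## 6. Conclusions and Future Work

For a fixed number of logit slots and long horizons, we have shown that sufficient demand makes opportunity costs increasing for every delivery cost with bounded marginal values, provided that any price cap leaves all orders profitable. For unconstrained prices, the same demand makes optimal prices monotone and the value function concave-extensible.

The thresholds are sharp for opportunity costs, in the worst case over costs and under the conditions of parts (ii). We have not shown that they are necessary for price monotonicity or for concavity, and we have not computed how large $n$ must be.

Three extensions remain open. One is to let the number of slots grow while capacities stay small. Another is to find the constrained threshold when marginal costs are far below $\bar d+r$. A third is to let the constrained seller close slots that still have room.

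## Appendix A. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Price each slot that has room so that it is booked with probability $p_s$. Its sales are distributed as $\min\{y_s,\mathrm{Bin}(n,p_s)\}$ and differ from $np_s$ by at most $\sqrt{np_s}$ in mean.

The no-booking probability only rises as slots fill, so each sale earns at least $\rho_s:=1+\ln(a_s(\lambda-|p|)/p_s)$. Since $|\rho_s|\sqrt{p_s}\le K$ and $v_0$ is Lipschitz, the bound follows. ∎

*Proof of Lemma 4.* A seller with one extra unit can imitate the optimal policy of a seller without it, taking a charge to infinity where the imitated slot is full. Hence $\gamma_{s,k}\ge\underline c$ everywhere. So $\Sigma_k\le K$, and under optimal prices both $p_0$ and $\theta$ are at least $\alpha$.

Fix $s$ and $z$ with $z+1_s\le n\zeta$. Put $\pi:=z/n$ and $\bar\theta:=\Theta(|\pi|)$. Let $Z_n=z,\dots,Z_0$ be the optimally controlled process. Write $p^k$, $\theta_k$ and $P_k$ for the probabilities, the value of $\theta$ and the transition operator in the step from $Z_{k+1}$ to $Z_k$.

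On the slots with $z_i\ge1$, we have $f(p)\le f(\pi)+\nabla f(\pi)^\intercal(p-\pi)-\frac12\|p-\pi\|^2$ and $\partial_if(\pi)\ge\bar c+\alpha$. Since $\sum_k\mathbb E\,p^k=z-\mathbb EZ_0$ and $v_0(Z_0)\le\bar c\,|Z_0|$,

$$v_n(z)\le nf(\pi)-\alpha\,\mathbb E|Z_0|-\tfrac12\sum_k\mathbb E\|p^k-\pi\|^2 .$$

Compare this with Lemma 3. As $\Theta$ is Lipschitz, the Cauchy–Schwarz inequality yields

$$\mathbb E|Z_0|\le K\sqrt n,\qquad \sum_k\mathbb E|\theta_k-\bar\theta|\le Kn^{3/4}. \tag{A.1}$$

Let $T_k(z):=e^{\chi_{s,k}(z+1_s)}$. We bound $T_n(z)$ from both sides along this one process.

*Upper bound.* The function $e^{\lambda W}$ is concave, since the logarithmic derivative of its derivative is $W'\,[\lambda-(2+W)/(1+W)]<0$. By (4), at any state $z$,

$$T_{k+1}(z)\le T_k(z)\big[1+\theta_k\big(\Sigma_k(z+1_s)-\Sigma_k(z)\big)\big].$$

Here $\theta_k\Sigma_k(z)=|p^k|$ and

$$T_k(z)\Sigma_k(z+1_s)=1+\sum_iz_ie^{-\chi_{i,k}(z)}T_k(z-1_i).$$

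Hence $T_{k+1}\le P_kT_k+\theta_k$. Since $T_0(z)\le K(z_s+1)$, iteration and (A.1) give $T_n(z)\le n\bar\theta+Kn^{3/4}$.

*Lower bound.* Apply (3) at $z+1_s$ with one term per free unit. Give the units of $z$ the probabilities that are optimal at $z$, and give the extra unit probability $\varepsilon_k:=1/(k+1)$. For $k$ at least some constant $k_1$, we have $\varepsilon_k\le p_0/2$.

Subtract the optimal value at $z$, and use $\ln p_0-|p|/p_0=\ln\theta$ together with

$$\chi_{i,k}(z+1_s)-\chi_{i,k}(z)=\ln T_k(z)-\ln T_k(z-1_i).$$

This gives

$$\ln T_{k+1}\ge(P_k-\varepsilon_kI)\ln T_k+\varepsilon_k\big(1+\ln(\theta_k/\varepsilon_k)\big)-K\varepsilon_k^2 .$$

To iterate, attach to $Z$ an indicator $J$ with $J_n=1$. While it equals one, it drops to zero in the step to time $k$ with probability $\varepsilon_k$, on an event disjoint from any booking. The law of $Z$ is unchanged, and $\Pr(J_{k+1}=1)=(k+1)/n$. As $\ln T_{k_1}\ge-K$,

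$$\ln T_n(z)\ge\ln(n\bar\theta)-\frac{K\ln n}{n}-K\sum_{k\ge k_1}\varepsilon_k\,\mathbb E\big[J_{k+1}|\theta_k-\bar\theta|\big].$$

Each term of the sum is at most $K/n$, which handles $k\le n^{7/8}$. By (A.1), the remaining terms total at most $Kn^{-7/8}n^{3/4}$.

Thus $\chi_{s,n}(z+1_s)=\ln(n\bar\theta)+O(n^{-1/8})$, and the lemma follows from (5). ∎

## Appendix B. Proof of Lemma 5

Let $h:=1/n$. By (4) and (5),

$$G_{n+1}(y)=G_n(y)+H(hy,\delta_n(y),h)+R(h|y|,h), \tag{B.1}$$

where

$$H(\pi,\delta,h):=\lambda W\Big(\Omega(|\pi|,h)\sum_i\pi_ie^{-\delta_i}\Big)-\lambda W\big(\Omega(|\pi|,h)|\pi|\big),$$

$$R(t,h):=\lambda W\big(t\,\Omega(t,h)\big)-\frac th\ln\Big(1+\frac{\lambda h}{\lambda-t}\Big).$$

Both functions are smooth up to $h=0$.

The identity $W(t/\Theta(t))=t/(\lambda-t)$ gives $R(t,0)=0$. So $R(t+h,h)-R(t,h)=h^2\varrho(t)+O(h^3)$ for a smooth $\varrho$.

Next, $H(\pi,0,h)=0$, and the identity $\lambda W'(t/\Theta(t))=\Theta(t)$ gives $\partial_{\delta_i}H(\pi,0,0)=-\pi_i$ for all $\pi$. Consequently,

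$$\partial_{\delta_i}H=-\pi_i\big(1+O(\|\delta\|+h)\big),\qquad \partial_{\pi_s}H=-\delta_s+O(\|\delta\|^2+h\|\delta\|).$$

Subtract (B.1) at $z$ from (B.1) at $y=z+1_s$. We split the difference of the $H$ terms in two, suppressing the argument $h$. The first part is

$$H(hy,\delta_n(y))-H(hz,\delta_n(y))=-h\,\delta_{s,n}(y)+O(h\epsilon_n^2+h^2\epsilon_n).$$

The second is

$$H(hz,\delta_n(y))-H(hz,\delta_n(z))=-\sum_ip_i'\,[\delta_{i,n}(y)-\delta_{i,n}(z)],$$

where $p'_i=hz_i(1+O(\epsilon_n+h))$ by the mean value theorem.

Mixed differences commute, so for $z_i\ge1$ the last bracket equals $\delta_{s,n}(y)-\delta_{s,n}(y-1_i)$. Multiplying the resulting equation by $n$ and setting $\tilde p_i:=np_i'/(n-1)$ proves the lemma. ∎

## Appendix C. Proofs of Lemmas 6, 7 and 8

*Proof of Lemma 6.* Let $e_s:=E_n(y)-E_n(y-1_s)$ and $U(d):=\lambda^{-1}\sum_sp_s(d)(d_s-\bar d+e_s)$. Then $E_{n+1}(y)=E_n(y)-\lambda\max_DU$. Charging $\bar d$ everywhere shows that $E_{n+1}\le\mathcal PE_n$.

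At a maximiser, $U\ge\min\{0,\min_ie_i\}$. Under the stated condition, therefore, $e_s-U\le1$. The derivative

$$\partial_sU=\lambda^{-1}p_s\,[1-(d_s-\bar d+e_s-U)]$$

is then positive if $d_s<\bar d$, so the cap is optimal.

The upper bound on $E_n$ follows from $E_n\le\mathcal P^nE_0$. For the lower bound, let $\kappa:=\min\{1,\underline\kappa\}$. The function $\kappa Q_n$ takes values in $[0,1]$, so by the same argument the recursion maps it to $\kappa Q_{n+1}$. The recursion is monotone and $E_0\ge\kappa Q_0$. ∎

*Proof of Lemma 7.* Let $\rho_k:=b(k-1)/b(k)=k/(w_s(m-k+1))$. Then

$$1-\rho_k=\frac{(1+w_s)(q_sm-k)+w_s}{w_s(m-k+1)}\ge\frac{\eta n+1}{n+1}\ge\eta .$$

Since $m-k\ge\eta n$, we also have $\rho_k-\rho_{k-1}=O(1/n)$. The second difference is thus $b(k)[(1-\rho_k)^2-O(1/n)]$. ∎

*Proof of Lemma 8.* Put $\lambda_0:=(\lambda+\Lambda(\zeta))/2$. In parts 1 and 3, let $s$ maximise $y_s/w_s$, so that $|y|\le Ky_s$.

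*Part 1.* Let $N_1:=\lceil\Lambda(y)+2\eta n\rceil$ and $t:=N_1/n$. For small $\eta$, we have $t\in[2\eta,\lambda_0]$. The number of trials $m:=N_1-|y|+y_s$ satisfies $m\ge N_1/K$ and $0\le q_sm-y_s+1\le3\eta n$.

We use the standard bound

$$b(k)\ge\frac1{m+1}\exp\Big(-\frac{(q_sm-k)^2}{q_s(1-q_s)m}\Big)$$

at $k=y_s-1$. For a constant $A$ independent of $\eta$, it gives

$$Q_n(y)\ge\Pr(N=N_1)\,\frac{e^{-A\eta^2n/t}}{n+1}.$$

For $k<N_1$, we have $\Pr(N=k+1)/\Pr(N=k)\ge\lambda/t$. Hence

$$\frac{\Pr(N<\Lambda(y)+\eta n)}{Q_n(y)}\le(n+1)^2\exp\Big(-\frac{\eta n}t\big[t\ln(\lambda/t)-A\eta\big]\Big).$$

For small $\eta$, the concave function $t\ln(\lambda/t)$ exceeds $2A\eta$ at both ends of $[2\eta,\lambda_0]$. The ratio is then at most $(n+1)^2e^{-A\eta^2n}$.

*Part 2.* Fix any slot $s$ with $y_s\ge1$, and let $\phi(k):=\Pr(L_s\ge1\mid N=k)$. For $k\ge\lambda_0n$, Lemma 7 applies with $\eta_0:=\lambda-\lambda_0$ and gives $b(y_s-1)\ge\eta_0\phi(k)$. So

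$$\phi(k+1)=\phi(k)-q_sb(y_s-1)\le(1-q_s\eta_0)\phi(k).$$

For $k\ge(\lambda-2\eta)n$, we have $\Pr(N=k+1)/\Pr(N=k)\le1+O(\eta)$. For small $\eta$, the numbers $\Pr(N=k)\phi(k)$ therefore decrease geometrically on this range, at a fixed rate. Each is at most $Q_n(y)$. Summing over $k>(\lambda-\eta)n$ and over $s$ proves the claim.

*Part 3.* All probabilities are conditional on $N$. Put $\eta_1:=\eta/(36(1+\max_iw_i))$, and let $u_k:=y_s/w_s+k\eta_1n$ for $k=1,2$.

Given $\tau_0$, the events $\{\tau_i>\tau_0\}$ are independent. If $\tau_0>u_1$, each has probability at most $e^{-\alpha n}$, by a Poisson tail bound. The probability that $\tau_0>u_1$ and two of them occur is thus at most $Ke^{-\alpha n}\Pr(Y\ne0)$.

It remains to bound $\Pr(\tau_0\le u_1)$. The density of $\tau_0$ is proportional to $t^{N-|y|}e^{-t}$. On $(0,u_2]$, its logarithmic derivative is at least $\eta n/(2u_2)$. Shifting by $\eta_1n$ gives

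$$\Pr(\tau_0\le u_1)\le e^{-\eta\eta_1n^2/(2u_2)}\Pr(\tau_0\le u_2).$$

By Stirling's formula, a Poisson variable with mean $\mu$ equals $k$ with probability at least $e^{-(\mu-k)^2/\mu}/(e\sqrt{k+1})$. Taking $\mu=w_su_2$ and $k=y_s-1$, we obtain

$$\Pr(Y\ne0)\ge\Pr(\tau_0\le u_2)\Pr(\tau_s>u_2)\ge\Pr(\tau_0\le u_2)\,\frac{e^{-9w_s\eta_1^2n^2/u_2}}{e\sqrt n}.$$

Since $9w_s\eta_1\le\eta/4$ and $u_2\le n$, the ratio $\Pr(\tau_0\le u_1)/\Pr(Y\ne0)$ is at most $e\sqrt n\,e^{-\eta\eta_1n/4}$. ∎
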